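# Optimal classifiers for small samples of many independent normal variables with unknown variances

Claude

*Autonomous unpublished manuscript*

**Contents**

1. Introduction
2. The optimal classifier
3. Thresholding
4. Unknown effect sizes
5. Summary

A. Appendix: permutation mixtures
B. Appendix: integrated higher criticism

## 1 Introduction

A microarray study records thousands of genes on a small number of patients. Each gene has its own level and its own variability, and both must be learned from the same few observations. We ask how well a new patient can be classified under these conditions.

We use the model of Jensen (2006). The training data are $x_1,\dots,x_n$ from group 1 and $y_1,\dots,y_m$ from group 2, and $z$ is a new observation. Each observation consists of $p$ independent variables, and variable $j$ has distribution

$$N(\mu_j,\sigma_j^2)\ \text{ in group 1},\qquad N(\mu_j+\delta_j\sigma_j,\sigma_j^2)\ \text{ in group 2}. \tag{1}$$

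The $\mu_j$ and $\sigma_j$ are unknown and unrestricted. Throughout, $n,m\ge1$ and $n+m\ge3$.

Jensen studies the maximum likelihood classifier with estimated parameters, based on a statistic $D_0$. His central result, formula (5) of his paper, is a normal limit for the probit of the probability of correct classification (POCC) when $p\to\infty$ with $n$ and $m$ fixed. He also introduces a statistic $L$ that removes the bias arising when $n\ne m$, and he considers thresholded versions of both. These results describe particular rules and do not say what the best rule achieves.

Bickel and Levina (2004) and Fan and Fan (2008) analyse rules of this type for growing samples. Huang et al. (2010) and Bak and Jensen (2016) treat the bias problem, and Dicker and Zhao (2016) propose an empirical Bayes rule. For small samples, Hall et al. (2008) find the classification boundaries of several methods, and Hall and Pham (2010) prove rate optimality of centroid rules. The closest optimality result is that of Ingster et al. (2009), who obtain the sharp boundary for fixed sample size when all variables share one variance. The idea of pooling $z$ with the training data, which is central below, appears in their work. For growing samples see Donoho and Jin (2009), Jin (2009) and, for many groups, Moryoussef and Kipnis (2026). Such boundaries separate POCC $\to1$ from POCC $\to\frac12$. To our knowledge neither the optimal value between these extremes nor an optimal rule has been found for model (1) with fixed sample sizes.

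We determine both. Let $V(\delta)$ be the largest expected POCC that can be guaranteed by a classifier that knows the sizes of the effects, but not their positions or signs, nor $\mu$ and $\sigma$. Put $M=\max\{1,\max_j|\delta_j|\}$. Our main result, Theorem 4, gives

$$|V(\delta)-\Phi(\gamma(\delta))|\le C\sqrt{M^{n+m-1}/p}$$

for every $p$ and $\delta$. Here $\gamma$ is an explicit series, $C$ depends only on $n$ and $m$, and an explicit rule attains the value. Thus $\Phi(\gamma)$ is the asymptotic optimum when $M=o(p^{1/(n+m-1)})$, and we show that $o$ cannot be replaced by $O$.

Three further results hold for fixed $n$ and $m$.

- For bounded effects with $\sum_j\delta_j^2=o(p)$, and $n,m\ge2$, $n+m\ge8$, the limiting probits of Jensen's unbiased rules with fixed threshold can be multiplied by a factor larger than one. No knowledge of $\delta$ is needed (Propositions 6 and 7).
- For sparse and large effects there is a polynomial range in which every classifier that is linear in $z$ is, in the worst case, asymptotically no better than guessing, while a nonlinear one has POCC $\to1$ (Theorem 8).
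- If nothing is known about $\delta$, POCC $\to1$ can be guaranteed when $\gamma\gg(\log p)^{1/4}$, and this order is sharp (Theorem 9).

We write $\mathrm{POCC}_I$ for the probability of correctly classifying $z$ from group $I$, given the training data. Its mean is $\bar P_I$, and $\bar P=(\bar P_1+\bar P_2)/2$. We put $d=n+m$ and $\nu=d-1$. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $n$ and $m$, whereas $C_0$ is an absolute constant.

## 2 The optimal classifier

### 2.1 Reduction to two $t$ statistics

Collect the $d+1$ values of variable $j$, with $z_j$ last, in a vector $X_j$. If $z$ belongs to group $I$, then

$$X_j=\mu_j\mathbf 1+\sigma_j(\delta_j\iota_I+\varepsilon_j),$$

where $\varepsilon_j$ is standard normal and $\iota_I$ indicates the positions belonging to group 2. Write the projection of $\iota_I$ on $\mathbf 1^\perp$ as $\lambda_Ie_I$ with $|e_I|=1$. Then

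$$\lambda_1^2=\frac{(n+1)m}{d+1},\qquad \lambda_2^2=\frac{n(m+1)}{d+1},\qquad \rho=e_1'e_2=\sqrt{\frac{nm}{(n+1)(m+1)}}.$$

In particular $\frac12\le\lambda_I^2\le d$ and $1-\rho^2\ge1/d$.

Let $U_j$ be the direction of the projection of $X_j$ on $\mathbf 1^\perp$, and let $u_{Ij}=e_I'U_j$. Then $\sqrt\nu\,u_{Ij}/(1-u_{Ij}^2)^{1/2}$ is the two-sample $t$ statistic obtained when $z$ is added to group $I$. We drop the index $j$ for a generic variable.

The symbols $P_0$ and $E_0$ refer to standard normal $X_j$. Under $P_0$ the direction $U$ is uniform on a sphere of dimension $\nu$, and $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2$ of this distribution.

In general $U_j$ is the direction of a $N(\theta e_I,I_d)$ vector with $\theta=\lambda_I\delta_j$. In polar coordinates its density is seen to be $e^{-\theta^2/2}Ee^{\theta u_IR}$, where $R^2\sim\chi^2(d)$. Averaging over the sign of $\theta$ gives $h_\theta(u_I)$, where, with $Z$ standard normal,

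$$h_\theta(u)=e^{-\theta^2/2}E\cosh(\theta uR)=e^{-\theta^2(1-u^2)/2}\,\frac{E|Z+\theta u|^\nu}{E|Z|^\nu}. \tag{2}$$

Define

$$h_{Ij}=h_{\lambda_I\delta_j}(u_I),\qquad g_I=\frac1{\sqrt p}\sum_{j=1}^p(h_{Ij}-1),\qquad \gamma=\gamma(\delta)=\tfrac12\|g_2-g_1\|. \tag{3}$$

To evaluate $\gamma$, let $G_l$ be the Gegenbauer polynomial of degree $l$ for this sphere, normalized by $G_l(1)=1$. Put $d_l=\binom{l+d-1}{l}-\binom{l+d-3}{l-2}$. We use two classical facts (Müller, 1966). For unit vectors $e$ and $\tilde e$,

$$\langle G_l(e'U),G_{l'}(\tilde e'U)\rangle=1(l=l')\,G_l(e'\tilde e)/d_l. \tag{4}$$

Also $G_l(\rho)=E(\rho+i\sqrt{1-\rho^2}\,\zeta)^l$, where $\zeta$ is one coordinate of a uniform unit vector in $\mathbb R^\nu$. Since $E\zeta^2=1/\nu$, we get $|G_l(\rho)|\le\bar\rho$ for $l\ge2$, where $\bar\rho=\rho^2+(1-\rho^2)/\nu\le1-1/(2d)$.

**Lemma 1.** *We have $h_\theta=1+\sum_{l=2,4,\dots}d_la_l(\theta)G_l$, where*

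$$a_l(\theta)=\frac1{\Gamma(l/2)}\int_0^{\theta^2/2}e^{-s}s^{l/2-1}\Big(1-\frac{2s}{\theta^2}\Big)^{(l+d-2)/2}ds$$

*is nonnegative and increasing in $|\theta|$. With $A_{Il}=\sum_ja_l(\lambda_I\delta_j)$,*

$$\gamma^2=\frac1{4p}\sum_{l=2,4,\dots}d_l\{A_{1l}^2+A_{2l}^2-2G_l(\rho)A_{1l}A_{2l}\}. \tag{5}$$

*In particular,*

$$\frac{\|g_1\|^2+\|g_2\|^2}{2d}\le4\gamma^2\le2(\|g_1\|^2+\|g_2\|^2). \tag{6}$$

*Proof.* By (4), $a_l(\theta)=E[H(Y)|Y|^{-l}]$, where $Y\sim N(\theta e,I_d)$ and $H(y)=|y|^lG_l(e'y/|y|)$ is a harmonic polynomial. Insert

$$|y|^{-l}=\frac1{\Gamma(l/2)}\int_0^\infty(t/2)^{l/2}e^{-t|y|^2/2}\,\frac{dt}t.$$

Completing the square and using the mean value property of $H$ gives

$$E[H(Y)e^{-t|Y|^2/2}]=\theta^l(1+t)^{-l-d/2}\exp\{-\theta^2t/(2+2t)\}.$$

The substitution $s=\theta^2t/(2+2t)$ yields the formula for $a_l$. Then (5) follows from (4), and (6) follows from the bound on $\bar\rho$. □

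For $\delta\neq0$ put

$$b_j=\min(\delta_j^2,1),\qquad v_j=(1+|\delta_j|)^\nu,\qquad \epsilon=\max_I\frac1p\sum_j\sup|h_{Ij}-1|.$$

**Lemma 2.** *The following hold.*

(a) *$h_\theta(u)\asymp(1+|\theta u|)^\nu e^{-\theta^2(1-u^2)/2}$, and $P_0(1-u_I^2\le s^2)\asymp s^\nu$ for $0<s\le1$.*

(b) *$\sup|h_{Ij}-1|\le Cb_jv_j$ and $\langle h_{Ii}-1,h_{Ij}-1\rangle\asymp b_ib_j\min(v_i,v_j)$. Hence*

$$\gamma^2\asymp\frac1p\sum_{i,j}b_ib_j\min(v_i,v_j). \tag{7}$$

(c) *$\epsilon/\gamma\le\eta$, where $\eta=p^{-1/2}\min\{CM^{\nu/2},e^{4dM^2}\}$.*

*Proof.* Part (a) follows from (2) and from the null density of $u_I$, which is proportional to $(1-u^2)^{\nu/2-1}$.

For any $K\ge\max(1,|\delta_j|)$, formula (2) gives

$$-\tfrac12\lambda_I^2\delta_j^2\le h_{Ij}-1\le(\delta_j/K)^2Ee^{\lambda_IKR}.$$

Since $\lambda_IKR\le R^2/4+dK^2$ and $Ee^{R^2/4}=2^{d/2}$, we obtain

$$\sup|h_{Ij}-1|\le b_je^{2dK^2}. \tag{8}$$

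Use (8) with $K=1$ when $|\delta_j|\le1$, and use (a) otherwise. This proves the first bound in (b). As $E_0|h_{Ij}-1|\le2$, it also shows that $E_0|h_{Ij}-1|\le Cb_j$.

Now let $|\delta_i|\le|\delta_j|$. The inner product in (b) is at most $\sup|h_{Ii}-1|\,E_0|h_{Ij}-1|\le Cb_iv_ib_j$. It also equals $\sum_ld_la_l(\lambda_I\delta_i)a_l(\lambda_I\delta_j)$. Since $\lambda_I^2\delta_j^2/2\ge b_j/4$, Lemma 1 gives

$$a_2(\lambda_I\delta_j)\ge e^{-1/4}b_j/(2d+4)\ge b_j/(5d). \tag{9}$$

So the inner product is at least $cb_ib_j$. By monotonicity of $a_l$ and by (a), it is also at least $\|h_{Ii}\|^2-1\ge cv_i-1$. The first lower bound suffices when $v_i$ is bounded and the second when $v_i$ is large. Formula (7) now follows from (6).

For (c), let $B(y)=\sum_jb_j1(v_j>y)$. The double sum in (7) equals $\int_0^\infty B^2$. By the Cauchy–Schwarz inequality,

$$p\epsilon\le C\int_0^{\max v_j}B(y)\,dy\le CM^{\nu/2}\sqrt p\,\gamma.$$

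Finally, (6) and (9) give $\gamma\ge\sum_jb_j/(10d^{3/2}\sqrt p)$. Combine this with (8) for $K=M$ and with $10d^{3/2}\le e^{2d}$. □

The next lemma is a version of the Hunt–Stein argument (Lehmann and Romano, 2005). A classifier is a function $\psi$ of all the data, giving the probability of choosing group 2. Let $\psi_{\mu,\sigma}$ be $\psi$ evaluated at the vectors $\mu_j\mathbf 1+\sigma_jX_j$.

**Lemma 3.** *Let $\Pi$ be a distribution for $\delta$ with finite support, invariant under sign changes of the coordinates. Put $L_I=\int\prod_jh_{\lambda_I\delta_j}(u_{Ij})\,\Pi(d\delta)$. For every classifier,*

$$\inf_{\mu,\sigma}\int\bar P\,d\Pi\le\tfrac12+\tfrac12\sup_{\mu,\sigma}E_0[\psi_{\mu,\sigma}(L_2-L_1)]\le1-\tfrac12E_0\min(L_1,L_2).$$

*Proof.* Draw all $\mu_j$ uniformly from $[-t,t]$ and all $\log\sigma_j$ uniformly from $[-t,0]$, independently. Suppose that $\delta_j\iota_I+\varepsilon_j$ has average $a$ and centred length $r$. Then $X_j$ is determined by $U_j$ and the pair $(\mu_j+\sigma_ja,\ \log\sigma_j+\log r)$. Given $\delta_j$ and $\varepsilon_j$, the law of this pair is within total variation distance $(|a|+|\log r|)/t$ of the uniform law on $[-t,t]\times[-t,0]$.

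Let $t\to\infty$ with $p$ fixed. Up to $o(1)$ in total variation, the pairs are then independent, uniform, and independent of the directions. This holds for both groups and also for $\delta=0$. Under $\Pi$ the directions have the bounded density $L_I$. Hence the mixed law of the data for group $I$ differs by $o(1)$ from $L_I$ times the mixed law with $\delta=0$.

The prior average of $\bar P$ is therefore the prior average of $\frac12+\frac12E_0[\psi_{\mu,\sigma}(L_2-L_1)]$, up to $o(1)$. This proves the first inequality. The second follows from $0\le\psi\le1$. □

### 2.2 Probability of correct classification

Define $V(\delta)=\sup_\psi\inf\bar P$. The infimum is over all $\mu$ and $\sigma$, and over all vectors obtained from $\delta$ by permutations and sign changes. With $g=g_2-g_1$, consider the rule that chooses group 2 when

$$T=\frac1{\sqrt p}\sum_{j=1}^pg(U_j)-\tfrac12(\|g_2\|^2-\|g_1\|^2) \tag{10}$$

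is positive. It depends on the data only through the $2p$ statistics $u_{Ij}^2$, and on $\delta$ only through the unordered values $|\delta_j|$. Expansions in spherical harmonics play a similar role in Beran's (1968) tests of uniformity.

**Theorem 4.** *For all $p$, all $\delta\ne0$ and all $n,m\ge1$ with $n+m\ge3$,*

$$|V(\delta)-\Phi(\gamma)|\le C_0\eta,\qquad \eta=p^{-1/2}\min\{CM^{\nu/2},e^{4dM^2}\},$$

*where $\gamma$ is given by (5). The rule (10) satisfies $|\bar P_I-\Phi(\gamma)|\le C_0\eta$ for $I=1,2$ and all $\mu,\sigma$.*

*Proof.* By Lemma 2(c) it suffices to prove the bounds with $\epsilon/\gamma$ in place of $\eta$. All $O$ terms in this proof have absolute constants. Put

$$q_I=\frac1p\sum_jh_{Ij}=1+g_I/\sqrt p.$$

Then $|q_I-1|\le\epsilon$, and so $\gamma^2/p\le\epsilon^2$. Also $\|h_{Ij}-1\|^2=E_0[h_{Ij}(h_{Ij}-1)]\le\sup|h_{Ij}-1|$, so that

$$\frac1p\sum_j\|h_{Ij}-1\|^2\le\epsilon. \tag{11}$$

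We first study $T$. Since $g$ is even, we may compute as if $U_j$ had density $h_{Ij}$. The summands in (10) are independent and bounded by $2\epsilon$, and

$$ET=\langle g,g_I\rangle-\tfrac12(\|g_2\|^2-\|g_1\|^2)=(-1)^I2\gamma^2,$$

$$\operatorname{Var}T=E_0[g^2q_I]-\frac1p\sum_j\langle g,h_{Ij}-1\rangle^2.$$

By (11), the variance lies between $4\gamma^2(1-2\epsilon)$ and $4\gamma^2(1+\epsilon)$.

Fix a small absolute constant $\epsilon_0\le\frac14$, and suppose first that $\epsilon>\epsilon_0$. If $\gamma<1$ there is nothing to prove. If $\gamma\ge1$, Chebyshev's inequality gives $1-\bar P_I\le(1+\epsilon)/\gamma^2=O(\epsilon/\gamma)$. Then $1-V$ and $1-\Phi(\gamma)$ are also $O(\epsilon/\gamma)$, and the theorem follows.

From now on let $\epsilon\le\epsilon_0$. The Berry–Esseen theorem gives

$$\bar P_I=\Phi\{\gamma(1+O(\epsilon))\}+O(\epsilon/\gamma)=\Phi(\gamma)+O(\epsilon/\gamma). \tag{12}$$

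The last step uses that $\gamma^2e^{-\gamma^2/8}$ is bounded. This proves the claim about $T$, and with it the lower bound on $V$.

For the upper bound, consider first the test between the product densities $q_1^{\otimes p}$ and $q_2^{\otimes p}$. Let $e_*$ be its smallest average error. The log likelihood ratio is a sum of $p$ independent copies of $\ell=\log(q_2/q_1)$, and pointwise

$$\ell=(q_2-q_1)(1+O(\epsilon)),\qquad (-1)^I\{q_I\ell-(q_2-q_1)\}=\tfrac12(q_2-q_1)^2(1+O(\epsilon)).$$

Under $q_I^{\otimes p}$ the sum therefore has mean $(-1)^I2\gamma^2(1+O(\epsilon))$, variance $4\gamma^2(1+O(\epsilon))$ and summands of size $O(\epsilon)$. The argument for (12) and Chebyshev's inequality give

$$e_*=1-\Phi(\gamma)+O(\epsilon/\gamma),\qquad e_*=O(\gamma^{-2}). \tag{13}$$

Next apply Lemma 3 with uniformly random permutation and signs. Then $L_I$ is the permutation mixture of $h_{I1},\dots,h_{Ip}$. Since $q_I\ge\frac12$, inequality (11) shows that

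$$\frac1p\sum_jE_0\frac{(h_{Ij}-q_I)^2}{q_I}\le2\epsilon.$$

By Lemma 10 in Appendix A, the $\chi^2$ divergence of $L_I$ from $q_I^{\otimes p}$ is at most $16\epsilon^2$. A test with average error $e$ for the product densities thus has average error at least $(e-4\epsilon\sqrt e)_+$ for $L_1$ against $L_2$, by the Cauchy–Schwarz inequality. This expression is nondecreasing in $e$, and $e\ge e_*$. Hence

$$1-V\ge\tfrac12E_0\min(L_1,L_2)\ge e_*-4\epsilon\sqrt{e_*}.$$

By (13), the right-hand side is $1-\Phi(\gamma)+O(\epsilon/\gamma)$. □

### 2.3 Range of validity and an example

For bounded effects and fixed sample sizes, the error in Theorem 4 is $O(p^{-1/2})$. For bounded effects it still tends to zero when $n+m\le\log p/(9M^2)$. For fixed sample sizes it tends to zero when $M=o(p^{1/\nu})$, and this range is sharp.

**Proposition 5.** *Fix $n,m$ and let $\delta=((ap)^{1/\nu},0,\dots,0)$. If $a$ is a sufficiently large constant, then $\liminf_{p\to\infty}\{\Phi(\gamma)-V(\delta)\}>0$.*

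*Proof.* By (7), $\gamma^2\asymp a$, so $1-\Phi(\gamma)\le e^{-ca}$. In Lemma 3 with random permutation and signs, we have $L_I=p^{-1}\sum_jh_{\lambda_IM}(u_{Ij})$.

For large $p$ the two sets $\{1-u_I^2\le M^{-2}\}$ are disjoint, and each has null probability $\asymp1/(ap)$. With $P_0$-probability at least $c/a^2$, each contains exactly one of the $U_j$. On this event $\min(L_1,L_2)\ge ca$, by Lemma 2(a). Hence $1-V\ge c/a$. □

As an example, take $n=m=10$ and $k$ variables with $|\delta_j|=1$, the others having $\delta_j=0$. By Jensen's moment formulae and Proposition 6 below, the limiting expected POCC of $D_0$ is $\Phi(\gamma_0)$ with $\gamma_0^2=\frac{25}{24}k^2/p$. Formula (5) becomes

$$\gamma^2=\frac{k^2}{2p}\sum_ld_l\{1-G_l(\rho)\}a_l(\lambda_1)^2.$$

All terms are positive, and the first three are approximately $1.45$, $3.02$ and $1.52$. Thus $\gamma^2>2.9\,k^2/p$. If $k^2/p\to0.64$, the limit is $0.79$ for $D_0$ and more than $0.91$ for $T$.

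## 3 Thresholding

In this section and the next, $n$ and $m$ are fixed.

### 3.1 Fixed threshold

By a *score* we mean a nonzero even function $\phi\in L^2$ with $E_0\phi=0$. The associated rule chooses group 2 when $\sum_j\phi(U_j)>0$.

Jensen's statistic (13), the thresholded version of $L$, has this form when the weight function is fixed, even, bounded and nontrivial, with $n,m\ge2$ and $n+m\ge8$. The same is true of his statistic (10), which includes $D_0$, when in addition $n=m$. Indeed, their terms are invariant under affine changes of the variable and have null mean zero, and the required inverse $\chi^2$ moments are finite. Put

$$\kappa_I=(-1)^I\frac{\langle\phi,g_I\rangle}{\|\phi\|},\qquad \omega^2=\frac{E_0[E_0(\phi\mid x,y)^2]}{\|\phi\|^2}.$$

We have $\omega<1$ unless $\phi$ is a function of the training data alone.

**Proposition 6.** *Fix a score $\phi$. Let $p\to\infty$ with $M$ bounded and $\sum_j\delta_j^2=o(p)$. Then $\bar P_I=\Phi(\kappa_I)+o(1)$. If $\omega<1$, there are functions $Z_p$ of the training data and the parameters, converging in law to $N(0,1)$, such that*

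$$\mathrm{POCC}_I=\Phi\Big(\frac{\kappa_I+(-1)^I\omega Z_p}{\sqrt{1-\omega^2}}\Big)+o_P(1),\qquad I=1,2.$$

*Proof.* Assume $\|\phi\|=1$. Let $U_j^0$ be the direction computed from $\varepsilon_j$ alone, and put $r(\delta_j)=E\{\phi(U_j)-\phi(U_j^0)\}^2$. The density of $U_j$ is uniformly bounded, so $r$ is bounded. Approximating $\phi$ in $L^2$ by continuous functions shows that $r(t)\to0$ as $t\to0$. Therefore $p^{-1}\sum_jr(\delta_j)\to0$, and by independence

$$p^{-1/2}\sum_j\phi(U_j)=\langle\phi,g_I\rangle+p^{-1/2}\sum_j\phi(U_j^0)+o_{L^2}(1).$$

The central limit theorem gives the first claim.

Split $\phi(U_j^0)$ into its conditional mean given the training data and a remainder. The normalized sum of the conditional means is $\omega Z_p$. (If $\omega=0$, let $Z_p$ be any standardized training value.) The remainders are conditionally independent. Their average conditional variance tends to $1-\omega^2$ by the law of large numbers, and their conditional Lindeberg sum has expectation tending to zero. The conditional distribution function of their normalized sum therefore converges uniformly, in probability, to that of $N(0,1-\omega^2)$. □

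For $D_0$ with $n=m$ one has $\omega^2/(1-\omega^2)=1/(2n)$. This recovers Jensen's limit law in the present regime, and the opposite signs of $Z_p$ explain the negative correlation he found between the two groups.

Let $\mathcal A$ be the closed span of $G_l(u_1)$ and $G_l(u_2)$ for $l=2,4,\dots$. With $c_{Il}=\langle\phi,G_l(u_I)\rangle$, formula (4) shows that the projection of $\phi$ on $\mathcal A$ is

$$\phi^*=\sum_{l=2,4,\dots}d_l\,\frac{\{c_{1l}-G_l(\rho)c_{2l}\}G_l(u_1)+\{c_{2l}-G_l(\rho)c_{1l}\}G_l(u_2)}{1-G_l(\rho)^2}.$$

This function does not involve $\delta$.

**Proposition 7.** *Let the score $\phi$ be affine in $z$ and not a function of the training data alone. Then $\|\phi^*\|<\|\phi\|$, and $\langle\phi^*,g_I\rangle=\langle\phi,g_I\rangle$ for all $\delta$. If $\phi^*\ne0$, replacing $\phi$ by $\phi^*$ therefore multiplies both $\kappa_1$ and $\kappa_2$ by the factor $\|\phi\|/\|\phi^*\|>1$, for every $\delta$.*

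*Proof.* The equality holds because $g_I\in\mathcal A$. It remains to show that $\phi\notin\mathcal A$.

Let $e_0$ be the unit vector along the projection of the last coordinate vector on $\mathbf 1^\perp$. Write $U=\tilde U\cos\alpha+e_0\sin\alpha$, with $\tilde U$ a unit vector orthogonal to $e_0$ and $|\alpha|<\pi/2$. Then $\tilde U$ depends only on the training data, and $\tan\alpha$ is affine in $z$. Hence $\phi=A(\tilde U)\tan\alpha+B(\tilde U)$ with $E_0|A|>0$.

Under $P_0$ the angle $\alpha$ is symmetric and independent of $\tilde U$. The set $\mathcal C=\{\cos\alpha\le r\}$ has probability $\asymp r^\nu$. So for small $r$,

$$E_0[|\phi|1_{\mathcal C}]\ge cr^{\nu-1}E_0|A|. \tag{14}$$

Since $\bar\rho<1$, each element of $\mathcal A$ has the form $\phi_1(u_1)+\phi_2(u_2)$ with both terms in $L^2$. Given $u_I$, the direction $U$ is uniform on a sphere of dimension $\nu-1$. If this sphere meets $\mathcal C$, its radius is bounded below, because $e_0\ne\pm e_I$. Thus $P_0(\mathcal C\mid u_I)\le Cr^{\nu-1}$, and

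$$E_0[|\phi_I(u_I)|1_{\mathcal C}]\le\|\phi_I\|\,\|P_0(\mathcal C\mid u_I)\|\le C\|\phi_I\|r^{\nu-1/2}.$$

As $r\to0$, this is incompatible with (14) for $\phi\in\mathcal A$. □

### 3.2 Data dependent threshold

Call a classifier *linear* if it chooses group 2 when $a'z>a_0$, where $a$ and $a_0$ are arbitrary functions of the training data. This covers Jensen's statistics with any data dependent threshold, the shrunken centroids of Tibshirani et al. (2003), and the thresholding rules of Fan and Fan (2008) and Donoho and Jin (2009).

For $K\ge1$ and $1\le k\le p$, let $\Theta(k,K)$ be the set of $\delta$ having at least $k$ coordinates with $|\delta_j|\ge K$. On this set $\gamma^2\ge ck^2K^\nu/p$, by (7). Linear classifiers lose a power of $K$.

**Theorem 8.** *Put $\chi=k^2K^{\nu-1}/p$. Every linear classifier satisfies*

$$\inf_{\mu,\sigma,\ \delta\in\Theta(k,K)}\bar P\le\tfrac12+C\chi^{1/4}+e^{-k/4}.$$

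*Proof.* We may assume $\chi\le\frac1{16}$, so that $\tau=2k/p\le\frac12$. Let the $\delta_j$ be independent, equal to $K$ and $-K$ with probability $\tau/2$ each, and zero otherwise. By Chernoff's bound, $\delta\notin\Theta(k,K)$ with probability at most $e^{-k/4}$.

If $\psi$ is linear then so is $\psi_{\mu,\sigma}$. By Lemma 3 it is therefore enough to prove $|E_0[\psi(L_I-1)]|\le C\chi^{1/4}$ for every linear $\psi$. Here $L_I=\prod_j\{1-\tau+\tau h(U_j)\}$ with $h=h_{\lambda_IK}(u_I)$. We treat $I=1$; for $I=2$ replace $\bar x$ by $\bar y$.

Consider one variable. Let $t$ be the length of its training vector, and put $H=E_0[(1+|z|)h\mid x,y]$. The quantity $1-u_1^2$ is the within-group sum of squares divided by the total sum of squares. The former is at least $(z-\bar x)^2/2$, and the latter is at most $Ct^2+(z-\bar x)^2$. Lemma 2(a) gives

$$h\le CK^\nu\{e^{-cK^2}+e^{-cK^2(z-\bar x)^2/t^2}\}.$$

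Integrating over $z$ yields $H\le CK^{\nu-1}(1+t)$. Since $|X|$ and $U$ are independent under $P_0$,

$$E_0H^2\le CK^{\nu-1}E_0[(1+|X|)^2h]\le CK^{\nu-1}.$$

Consequently $p\tau^2E_0H^2\le C\chi$.

Let $\tilde L=E_0(L_I\mid x,y)$. Then $E_0(\tilde L-1)^2\le(1+\tau^2E_0H^2)^p-1\le C\chi$. Let $\tilde P$ be the conditional law of $z$ given the training data with density $L_I/\tilde L$ relative to $P_0$. It follows that

$$|E_0[\psi(L_I-1)]|\le C\sqrt\chi+E_0\big|\tilde P(a'z>a_0)-P_0(a'z>a_0\mid x,y)\big|. \tag{15}$$

Under $\tilde P$ the $z_j$ are independent. Each is a mixture of $N(0,1)$ and a measure bounded by $2\tau h(U_j)$ times $N(0,1)$. We can thus couple $z$ with a standard normal vector $z^0$ so that the conditional mean of $|z_j-z_j^0|$ is at most $2\tau H_j$.

If $a=0$, the difference in (15) vanishes. Otherwise normalize to $|a|=1$. The conditional mean of $|a'z-a'z^0|$ is then at most $W=2\tau(\sum_jH_j^2)^{1/2}$. As $a'z^0$ is conditionally standard normal, the difference in (15) is at most $\inf_{s>0}(s+W/s)=2\sqrt W$. Finally, $E_0\sqrt W\le(E_0W^2)^{1/4}\le C\chi^{1/4}$. □

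Take $k=\lceil p^r\rceil$ and $K=p^s$, with $r,s>0$ and

$$2r+(\nu-1)s<1<2r+\nu s.$$

The best worst-case value of $\bar P$ over $\Theta(k,K)$ among linear classifiers then tends to $\frac12$. On the same set $\gamma$ is at least a power of $p$, so the classifier of the next section has $\bar P\to1$ uniformly.

## 4 Unknown effect sizes

The rule (10) uses the sizes of the effects. We now give a rule that depends only on $n$, $m$ and $p$.

Let $\pi_{Ij}$ be the two-sided $P$-value of the $t$ statistic with $z$ added to group $I$, and let $N_I(x)=\#\{j:\pi_{Ij}\le x\}$. Let $\alpha$ be the smaller of $\frac14$ and $P_0\{u_1^2\ge(1+\rho^2)/2\}$. Define

$$Q_I=\int_0^\alpha\frac{(N_I(x)-px)^2}{px^2}\,dx,\qquad Z=\frac1{\sqrt p}\sum_j(u_{2j}^2-u_{1j}^2),$$

and choose group 2 when

$$S=Z^3+Q_2-Q_1 \tag{16}$$

is positive.

The statistic $Q_I$ is an integrated square of the higher criticism process of Donoho and Jin (2004). Its weight is that of the second degree Anderson–Darling statistic of Luceño (2006). The lower bound below uses a random subset of scales, following the sparse priors of Baraud (2002). The fourth root corresponds to the rate for testing against an orthant (Wei et al., 2019).

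**Theorem 9.** *Fix $n,m$ and let $t_p>0$.*

(a) *If $t_p/(\log p)^{1/4}\to\infty$, the rule (16) has $\bar P_1,\bar P_2\to1$, uniformly over all $\mu,\sigma$ and all $\delta$ with $\gamma(\delta)\ge t_p$.*

(b) *If $t_p/(\log p)^{1/4}\to0$, then $\sup_\psi\inf\bar P\to\frac12$, where the infimum is over the same set. This remains true under the further restriction $M^\nu\le\sqrt p$.*

Under the restriction in (b), Theorem 4 shows that $V(\delta)\to1$ as soon as $t_p\to\infty$. The factor $(\log p)^{1/4}$ is thus the price of not knowing the effect sizes.

*Proof.* (a) Let $z$ belong to group 2; the other case is symmetric. All $O_P$ terms are uniform in the parameters. Put $\beta=p^{-1/2}\sum_jb_j$.

Split $Q_I=Q_I'+Q_I''$ into the integrals over $[1/p,\alpha]$ and $(0,1/p)$. With $F_{Ij}$ the distribution function of $\pi_{Ij}$, define

$$\Delta_I(x)=p^{-1/2}\sum_j\{F_{Ij}(x)-x\},\qquad W_I^2=\int_{1/p}^\alpha\Delta_I(x)^2x^{-2}dx.$$

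Since $G_2(u)=(du^2-1)/\nu$, Lemma 1 and (9) give

$$EZ=p^{-1/2}(1-\rho^2)\sum_ja_2(\lambda_2\delta_j)\ge c\beta.$$

Also $\operatorname{Var}Z\le1$, so $Z\ge c\beta-O_P(1)$.

Consider next $Q_1$. On the set $\{\pi_{1j}\le\alpha\}$ we have $1-u_{2j}^2\ge c$. There $|h_{2j}-1|\le Cb_j$, by Lemma 2. Hence $|F_{1j}(x)-x|\le Cb_jx$ for $x\le\alpha$, and $W_1\le C\beta$. With probability at least $1-Cs$ we have both $N_1(s/p)=0$ and $N_1(1/p)\le1/s$, and then $Q_1''\le s^{-3}+1$. So $Q_1''=O_P(1)$. Lemma 11 in Appendix B now gives

$$Q_1\le\log p+C\beta^2+O_P(\sqrt{\log p}).$$

For $Q_2$ we have $F_{2j}(x)\ge x$, because $h_\theta(u)$ increases with $|u|$. Lemma 11 gives $Q_2'\ge\log p+W_2^2/2-O_P(\sqrt{\log p})$. The cubic term absorbs $C\beta^2$, and we obtain

$$S\ge\tfrac12(1+\beta^2+W_2^2+Q_2'')-O_P(\sqrt{\log p}). \tag{17}$$

It remains to prove that

$$\gamma^2\le O_P(1)\,(1+\beta^2+W_2^2+Q_2''). \tag{18}$$

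The distance from $\lambda_2\delta_je_2$ to the line spanned by $U_j$ is at most $|\varepsilon_j|$. Hence $(1-u_{2j}^2)^{1/2}\le|\varepsilon_j|/(\lambda_2|\delta_j|)$. By Lemma 2(a), $E\pi_{2j}\le x_j/2$, where $x_j=C|\delta_j|^{-\nu}$ for a suitable fixed $C$. Markov's inequality gives $F_{2j}(x)\ge\frac12$ for $x\ge x_j$. With $B(x)=\#\{j:x_j\le x\}$ we therefore have

$$\Delta_2(x)\ge B(x)/(4\sqrt p),\qquad x\le\alpha.$$

Let $\mathcal J=\{j:x_j\le1/p\}$. Integration over $[1/p,2/p]$ shows that $|\mathcal J|^2\le32W_2^2$ when $p\ge2/\alpha$.

In (7), the pairs with $\max(x_i,x_j)>\alpha/2$ contribute at most $C\beta^2$. The other pairs contribute at most $C\int_0^\alpha B(x)^2/(px^2)\,dx$. Therefore

$$\gamma^2\le C(\beta^2+W_2^2+Y_0),\qquad Y_0=\sum_{i,j\in\mathcal J}\frac1{p\max(x_i,x_j)}.$$

Define $Y$ in the same way as $Y_0$, with $\pi_{2j}$ in place of $x_j$. The Cauchy–Schwarz inequality gives

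$$Y_0^2\le Y\sum_{i,j\in\mathcal J}\frac{\max(\pi_{2i},\pi_{2j})}{p\max(x_i,x_j)^2}.$$

The last sum has mean at most $Y_0$, so $Y_0\le O_P(1)Y$. On the other hand,

$$2Q_2''+2\ge\int_0^{1/p}\frac{N_2(x)^2}{px^2}\,dx\ge Y-|\mathcal J|^2.$$

This proves (18). Together (17) and (18) show that $P(S>0)\to1$ uniformly when $\gamma^2/\sqrt{\log p}\to\infty$.

(b) Let $J$ be the largest integer with $2^{J\nu}\le\sqrt p$, so that $J\asymp\log p$. Choose $q=q_p$ such that $Jq^2\to0$ and $Jq/(1+t_p^2)\to\infty$. Form a set $\mathcal R\subset\{1,\dots,J\}$ by including each element independently with probability $q$.

Given $\mathcal R$, let the $\delta_j$ be independent and symmetric. For $r\in\mathcal R$ let $|\delta_j|=2^r$ with probability $\tau_r=2^{-r\nu/2}p^{-1/2}$, and let $\delta_j=0$ with the remaining probability.

We have $p\tau_r\ge p^{1/4}$. By Chebyshev's inequality, with probability tending to one, $|\mathcal R|\ge Jq/2$ and each $r\in\mathcal R$ is represented by at least $p\tau_r/2$ variables. Then (7) gives $\gamma^2\ge c|\mathcal R|\ge t_p^2$ for large $p$.

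Put $f_r=2^{-r\nu/2}\{h_{\lambda_I2^r}(u_I)-1\}$. By Lemma 2(b), $0\le\langle f_r,f_s\rangle\le C2^{-|r-s|\nu/2}$. With $\mathcal R'$ an independent copy of $\mathcal R$,

$$E_0L_I^2\le E\exp\Big(\sum_{r\in\mathcal R}y_r\Big),\qquad y_r=\sum_{s\in\mathcal R'}\langle f_r,f_s\rangle.$$

Here $0\le y_r\le C$ and $\sum_{r\le J}y_r\le C|\mathcal R'|$. Averaging first over $\mathcal R$ and then over $\mathcal R'$ gives

$$E_0L_I^2\le Ee^{Cq|\mathcal R'|}\le e^{CJq^2}\to1.$$

Thus $E_0\min(L_1,L_2)\to1$, and Lemma 3 bounds the worst-case value by $\frac12+o(1)$. A constant classifier attains $\frac12$. □

## 5 Summary

For model (1) with fixed sample sizes and $M=o(p^{1/(n+m-1)})$, the best expected POCC that can be guaranteed from the effect sizes is asymptotically $\Phi(\gamma)$. It is attained by adding the new observation to each group in turn and comparing the two sets of $t$ statistics. Rules that are linear in the new observation can fail completely where such a comparison succeeds. When the effect sizes are unknown, $\gamma$ must be larger by a factor of order $(\log p)^{1/4}$. We have not determined the limiting POCC at that critical order.

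Optimality here refers to the worst case over $\mu$ and $\sigma$. If the variances are known to be similar, a rule that pools them may do better. Independence and normality are used throughout, so the results are a benchmark for real microarray data and not a prediction of the error rates there.

## A Appendix: permutation mixtures

Han and Niles-Weed (2024) prove a bound of the following kind in terms of a $\chi^2$ capacity. We need it with an average in place of the capacity. The representation by a permanent and complex normal variables is theirs.

**Lemma 10.** *Let $P_1,\dots,P_p$ have densities $r_1,\dots,r_p$ with respect to their average $Q$. Suppose that $\vartheta=p^{-1}\sum_j\int(r_j-1)^2dQ\le\frac12$. Then the average of $\bigotimes_jP_{\pi(j)}$ over all permutations $\pi$ has $\chi^2$ divergence at most $4\vartheta^2$ from $Q^{\otimes p}$.*

*Proof.* We may assume $\vartheta>0$. Put $\Gamma_{ij}=\int(r_i-1)(r_j-1)\,dQ$ and $F(t)=\operatorname{perm}(1+t\Gamma_{ij})/p!$. Expanding the square shows that the divergence is $F(1)-1$.

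Let $\xi$ be a circular complex normal vector with covariance $\Gamma$, and let $\xi_0$ be an independent standard complex normal variable. The rows of $\Gamma$ sum to zero, so $\sum_{j\ge1}\xi_j=0$. By Wick's formula,

$$F(t)=\frac1{p!}E\prod_{j=1}^p|\xi_0+\sqrt t\,\xi_j|^2=\sum_{l=0}^p\frac{(p-l)!}{p!}E|s_l(\xi)|^2\,t^l,$$

where $s_l$ is the elementary symmetric polynomial of degree $l$. The coefficients are nonnegative, the constant term is one, and the linear term vanishes.

By the inequality between the arithmetic and geometric means, the product is at most $(|\xi_0|^2+t|\xi|^2/p)^p$. We have $E|\xi_0|^{2l}=l!$, and Minkowski's inequality gives $E(|\xi|^2/p)^l\le l!\,\vartheta^l$. Hence $F(t)\le\sum_l(t\vartheta)^l$. Taking $t=1/(2\vartheta)\ge1$, we obtain $F(1)-1\le t^{-2}\{F(t)-1\}\le4\vartheta^2$. □

## B Appendix: integrated higher criticism

We use the notation of Section 4, omitting the index $I$.

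**Lemma 11.** *Let the $\pi_j$ be independent. Suppose that on $(0,\alpha]$ either $F_j(x)\ge x$ for all $j$, or $F_j(x)\le Cx$ for all $j$. Then, uniformly,*

$$|Q'-\log p-W^2|\le W^2/2+O_P(\sqrt{\log p}).$$

*Proof.* In this proof norms and inner products are those of $L^2([1/p,\alpha],x^{-2}dx)$. The measure has total mass at most $p$. Put $\xi_j(x)=p^{-1/2}\{1(\pi_j\le x)-F_j(x)\}$ and $\xi=\sum_j\xi_j$. Then $\|\xi_j\|\le1$, $\|\Delta\|=W$ and $Q'=\|\Delta+\xi\|^2$.

Let $\bar F(x)=x+\Delta(x)/\sqrt p$. The covariance kernel $\Sigma$ of $\xi$ lies between $0$ and $\bar F(\min(x,y))$. Its Hilbert–Schmidt norm therefore satisfies

$$\|\Sigma\|_{HS}^2\le2\int_{1/p}^\alpha\bar F(x)^2x^{-3}dx\le4\log p+4W^2.$$

The Cauchy–Schwarz inequality gives $p^{-1/2}\int|\Delta|x^{-2}dx\le W$. The average $p^{-1}\sum_jF_j^2$ is at most $2x^2+2\Delta/\sqrt p$ under the first assumption, and at most $Cx^2$ under the second. Thus

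$$E\|\xi\|^2=\int_{1/p}^\alpha\Big(\bar F-\frac1p\sum_jF_j^2\Big)x^{-2}dx=\log p+O(1+W).$$

By independence,

$$\operatorname{Var}\|\xi\|^2\le\sum_jE\|\xi_j\|^4+2\|\Sigma\|_{HS}^2\le C(\log p+W^2),\qquad \operatorname{Var}\langle\Delta,\xi\rangle\le W^2\|\Sigma\|_{HS}.$$

It follows that

$$Q'-\log p-W^2=O_P\big(\sqrt{\log p}+W(\log p)^{1/4}+W^{3/2}\big),$$

and Young's inequality completes the proof. □

## References

Bak, B. A. and J. L. Jensen (2016). High dimensional classifiers in the imbalanced case. *Comput. Statist. Data Anal. 98*, 46–59.

Baraud, Y. (2002). Non-asymptotic minimax rates of testing in signal detection. *Bernoulli 8*, 577–606.

Beran, R. J. (1968). Testing for uniformity on a compact homogeneous space. *J. Appl. Probab. 5*, 177–195.

Bickel, P. J. and E. Levina (2004). Some theory for Fisher's linear discriminant function, 'naive Bayes', and some alternatives when there are many more variables than observations. *Bernoulli 10*, 989–1010.

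Dicker, L. H. and S. D. Zhao (2016). High-dimensional classification via nonparametric empirical Bayes and maximum likelihood inference. *Biometrika 103*, 21–34.

Donoho, D. and J. Jin (2004). Higher criticism for detecting sparse heterogeneous mixtures. *Ann. Statist. 32*, 962–994.

Donoho, D. and J. Jin (2009). Feature selection by higher criticism thresholding achieves the optimal phase diagram. *Phil. Trans. R. Soc. A 367*, 4449–4470.

Fan, J. and Y. Fan (2008). High-dimensional classification using features annealed independence rules. *Ann. Statist. 36*, 2605–2637.

Hall, P. and T. Pham (2010). Optimal properties of centroid-based classifiers for very high-dimensional data. *Ann. Statist. 38*, 1071–1093.

Hall, P., Y. Pittelkow, and M. Ghosh (2008). Theoretical measures of relative performance of classifiers for high dimensional data with small sample sizes. *J. Roy. Statist. Soc. B 70*, 159–173.

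Han, Y. and J. Niles-Weed (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.

Huang, S., T. Tong, and H. Zhao (2010). Bias-corrected diagonal discriminant rules for high-dimensional classification. *Biometrics 66*, 1096–1106.

Ingster, Y. I., C. Pouet, and A. B. Tsybakov (2009). Sparse classification boundaries. arXiv:0903.4807.

Jensen, J. L. (2006). Maximum likelihood classifiers in microarray studies. Research Report 474, Department of Theoretical Statistics, University of Aarhus.

Jin, J. (2009). Impossibility of successful classification when useful features are rare and weak. *Proc. Natl. Acad. Sci. USA 106*, 8859–8864.

Lehmann, E. L. and J. P. Romano (2005). *Testing Statistical Hypotheses* (3rd ed.). Springer, New York.

Luceño, A. (2006). Fitting the generalized Pareto distribution to data using maximum goodness-of-fit estimators. *Comput. Statist. Data Anal. 51*, 904–917.

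Moryoussef, G. and A. Kipnis (2026). Multiclass classification with rare useful features: fundamental limits and the optimality of diversity pursuit higher criticism thresholding. arXiv:2611.02255.

Müller, C. (1966). *Spherical Harmonics*. Lecture Notes in Mathematics 17. Springer, Berlin.

Tibshirani, R., T. Hastie, B. Narasimhan, and G. Chu (2003). Class prediction by nearest shrunken centroids, with applications to DNA microarrays. *Statist. Sci. 18*, 104–117.

Wei, Y., M. J. Wainwright, and A. Guntuboyina (2019). The geometry of hypothesis testing over convex cones: generalized likelihood ratio tests and minimax radii. *Ann. Statist. 47*, 994–1024.
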